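# The Zero-Noise Limit of Smoothed Closed-Form Diffusion Models: A Resolution Barrier and a Curvature Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model driven by the exact score of its training set memorizes, and smoothing that score is a leading explanation of generalization. We study what the smoothed model generates when it is run to zero noise. With exact Gaussian smoothing at a fixed bandwidth $\sigma>0$, its Wasserstein error is at least of order $N^{-1/d}$. For $d\ge3$, this is the error of simply returning the $N$ training points. The bound holds for every training set in a $d$-dimensional affine space and every $\sigma$, if the target has a density bounded below on a cube. It holds in expectation for independent samples from a density bounded above and below on a smooth closed $d$-manifold, for every nonrandom $\sigma$.

On manifolds, we also determine where the samples go. Let $\kappa$ be the squared norm of the second fundamental form. If $\kappa$ is a Morse function, $\sigma$ is small and the training set is sufficiently dense, the model has exactly one output for each local maximum of $\kappa$. This collapse is slow. Consider the Euler sampler with $S$ steps and smoothing noise redrawn at each step. In a limit of small $\sigma$ and sufficiently large $N$, its law is the target transported by gradient ascent on $\kappa/4$ for time $\sigma^4\log S$.

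## 1 Introduction

Score-based generative models turn noise into data by following the score of a noised target distribution. For a finite training set this score has a closed form, and following it returns a training point. Scarvelis, Sáez de Ocáriz Borde and Solomon (2025) proposed convolving it with a kernel of width $\sigma$. Their *smoothed closed-form diffusion model* ($\sigma$-CFDM) estimates the convolution from $M$ noise samples. They prove that its outputs approach barycenters of $M$ training points as the number of Euler steps grows. Score smoothing has since become a common model of generalization (Chen, 2025; Gabriel et al., 2025; Farghly et al., 2025).

Knowing that the outputs are barycenters leaves two questions open:

1. Does the smoothed score itself lead to a better estimate of the target than the training set?
2. Which distribution does the sampler generate?

To isolate the effect of smoothing, we first evaluate the convolution exactly and follow the flow to its end. As the noise vanishes, the flow becomes gradient descent on a Gaussian average of the squared distance to the training set. Gaps between training points and curvature of the data both make this landscape uneven. However slight the unevenness, it eventually determines the output.

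Our results are the following.

1. In Section 4.1, we prove a deterministic resolution barrier. For any $N$ points in a $d$-dimensional affine space and any $\sigma>0$, the endpoints of the exact flow cannot fill a cube to a resolution finer than order $N^{-1/d}$. The bandwidth may be tuned on the data.
2. In Section 4.2, we extend the barrier to independent samples from a density bounded above and below on a smooth closed manifold, for nonrandom $\sigma$. When $d\geq3$, bandwidths much larger than $N^{-1/d}\log N$ give an error of strictly larger order than memorization.
3. In Section 5.2, we show that for small $\sigma$ and dense training sets, the exact flow collapses onto the local maxima of curvature, provided $\kappa$ is a Morse function. Trained on arbitrarily many points that cover a noncircular ellipse, it generates two points.
4. In Section 5.3, we find the limiting law of the Euler sampler on a manifold for every $M$, when its noise is redrawn at each step, $\sigma\to0$ and $N/\log N\ge\sigma^{-3d}$. Section 5.4 treats the log-domain smoothed density, where the curvature bias already appears at noise level $\sigma^2$.

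We consider isotropic Gaussian smoothing only. Dimensions are fixed, and constants may depend on them. Our lower bounds concern rates and allow gains by a constant factor. They do not apply to early stopping, to finite $M$, or to a bandwidth that vanishes during sampling.

## 2 Related work

*Score smoothing.* Scarvelis et al. (2025, Appendix D) observe that samples cluster when $M$ is large, and conjecture that the law of large numbers is responsible. Our exact flow is that limit, in continuous time. Chen (2025) proves interpolation in a one-dimensional model whose smoothing width shrinks with the noise. Gabriel et al. (2025) bound the KL error at a positive stopping time, for data on a linear subspace and within a Gaussian approximation of the empirical score.

Farghly et al. (2025) compare the log-domain smoothed density with a manifold-adapted counterpart. That counterpart is defined through the mean squared distance to the manifold, so their comparison does not measure the bias we extract from the same quantity. Yao and Paulin (2026) illustrate collapse under heavy smoothing on a circle. For a grid of training points and a different smoothing, Zhou et al. (2026) obtain novel endpoints at the resolution of the grid. We know of no earlier lower bound that is uniform in the bandwidth, and no earlier identification of the curvature flow.

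*Rates.* For $d\ge3$, the empirical measure of a bounded density on a compact $d$-dimensional set has $W_1$ error of order $N^{-1/d}$ (Dudley, 1969). Smooth densities can be estimated polynomially faster (Niles-Weed and Berthet, 2022; Divol, 2022). For $d\ge5$, stopping the unsmoothed flow early and denoising once already improves the rate (Lyu et al., 2025).

*Techniques.* On the line, Gaussian smoothing creates no new modes (Silverman, 1981). In higher dimensions it can (Edelsbrunner et al., 2013), so we bound resolution and do not count critical points. Passing from complex growth to the size of a zero set follows Donnelly and Fefferman (1988). Our Lemma A.1 is an analytic version of the discrete Remez inequality of Yomdin (2011). The calculus of the squared distance function is classical (Ambrosio and Mantegazza, 1998), as are the arguments for perturbed gradient flows (Benaïm, 1999).

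## 3 Preliminaries: The smoothed flow

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^D$ have empirical measure $\hat\rho$. Write $\delta_A(y)$ for the distance from $y$ to a set $A$, $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, and $\epsilon$ for a standard Gaussian vector. At noise level $\tau>0$, put

$$\eta_\tau(y)=-\tau^2\log\int e^{-|y-x|^2/2\tau^2}\,d\hat\rho(x),\qquad m_\tau(y)=y-\nabla\eta_\tau(y).$$

The closed-form denoiser $m_\tau$ is a softmax average of the training points, and its Jacobian is positive semidefinite. As $\tau\to0$, it converges almost everywhere to the nearest-neighbor map $m_0$.

With exact smoothing, the $\sigma$-CFDM is the ODE

$$\frac{dz}{dt}=\frac{K_t(z)-z}{1-t},\qquad K_t(z)=\mathbb E\,m_\tau\Big(\frac{z+\sigma\epsilon}{t}\Big),\qquad \tau=\frac{1-t}{t}.\tag{1}$$

The field $K_t$ extends smoothly to $t=0$. We start either from $\mathcal N(0,I)$ at $t=0$ or from the noised training set at a later time, and write $\rho_{\sigma,t}$ for the law of $z_t$. In the variables $y=z/t$ and $s=-\log\tau$,

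$$\frac{dy}{ds}=\mathbb E\,m_\tau\big(y+\sigma(1+\tau)\epsilon\big)-y.\tag{2}$$

As $s\to\infty$, this drift converges in $C^1$ on compact sets to $-\nabla U$, where

$$U(y)=\tfrac12\,\mathbb E\,\delta_X(y+\sigma\epsilon)^2,\qquad \nabla U(y)=y-\mathbb E\,m_0(y+\sigma\epsilon).$$

Let $Z=\{\nabla U=0\}$. This is a nonempty compact subset of the convex hull of $X$.

**Proposition 3.1 (Endpoints).** *Every trajectory of (1) satisfies $\delta_Z(z_t)\to0$ as $t\to1$. For every target $\rho$, therefore,*

$$\operatorname{Err}(\rho):=\liminf_{t\to1}W_1(\rho_{\sigma,t},\rho)\ \ge\ \int\delta_Z\,d\rho .$$

The proof is in Appendix A.1. It also covers any continuous bandwidth schedule with a positive limit $\sigma$.

## 4 The resolution barrier

### 4.1 Arbitrary training sets

**Theorem 4.1 (Deterministic barrier).** *For each $d\ge1$ there is $c_d>0$ with the following property. Let $X$ be any $N$ points in a $d$-dimensional affine subspace of $\mathbb R^D$, let $\sigma>0$, and let $Q$ be a cube of half-width $b$ in that subspace. Then*

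$$\frac1{|Q|}\int_Q\delta_Z(y)\,dy\ \ge\ c_d\,b\,N^{-1/d}.$$

*In particular, if $\rho$ has density at least $p_0$ on $Q$, then $\operatorname{Err}(\rho)\ge c_d\,p_0\,b^{d+1}N^{-1/d}$.*

The proof is in Appendix A.2. The difficulty is that a wide kernel averages over many training points, so $U$ can be extremely flat. For a lattice of spacing $r$, its oscillation is exponentially small in $\sigma^2/r^2$. Nevertheless, a hole of radius $r$ in the training set stays visible in the holomorphic extension of $U$, at imaginary distance about $\sigma^2/r$. This limits how densely $\nabla U$ can vanish.

### 4.2 Samples from a manifold

From now on, $\mathcal M\subset\mathbb R^D$ is a connected, compact, smooth submanifold without boundary, of dimension $1\le d<D$. We say that $\rho$ is *regular* if it has a density $p$ on $\mathcal M$ that is bounded above and bounded away from zero.

**Theorem 4.2 (Barrier on manifolds).** *Let $X$ consist of $N$ independent samples from a regular $\rho$. There are $c>0$ and $N_0$, depending only on $\mathcal M$ and $\rho$, such that for all $N\ge N_0$ and every nonrandom $\sigma>0$,*

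$$\mathbb E\operatorname{Err}(\rho)\ \ge\ c\,\max\Big\{N^{-1/d},\ \frac{\min(\sigma,1)}{\log N}\Big\}.$$

The proof is in Appendix A.4. In the main regime, we restrict $U$ to the floor of the valley that it forms along $\mathcal M$. Adding one training point near a chosen location barely changes the law of the sample, yet it lowers the floor there by a polynomial amount. So the floor cannot be flatter than that with high probability, and analyticity then separates its critical points.

## 5 Curvature determines the output

### 5.1 The effective potential

Let $\mathrm{II}$ be the second fundamental form of $\mathcal M$, and put $H=\operatorname{tr}\mathrm{II}$ and $\kappa=|\mathrm{II}|^2$. For a curve, $\kappa$ is the squared curvature. The *covering radius* of $X\subset\mathcal M$ is $h=\max_{\mathcal M}\delta_X$. Put $\eta=\frac12\delta_{\mathcal M}^2$ and $V=\gamma_\sigma*\eta$.

**Proposition 5.1 (Expansion).** *For $x\in\mathcal M$ and bounded normal vectors $w$ at $x$, as $\sigma\to0$,*

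$$V(x+\sigma^2w)=\frac{(D-d)\sigma^2}{2}+\sigma^4G(x,w)+O(\sigma^6),\qquad G(x,w)=\tfrac12\big|w-\tfrac12H(x)\big|^2-\tfrac14\kappa(x).$$

*The error bound holds in $C^2$ as a function of $(x,w)$. If $X\subset\mathcal M$ and $\sigma\le1$, then $|\nabla^j(U-V)|\le Ch^2\sigma^{-j}$ near $\mathcal M$ for $j\le2$.*

The proof is in Appendix A.3. The valley floor is displaced from $\mathcal M$ by $\sigma^2H/2$, and its height is a constant minus $\sigma^4\kappa/4$. The data density does not appear.

### 5.2 Collapse

**Theorem 5.2 (Collapse onto curvature maxima).** *Suppose that $\kappa$ is a Morse function with $J$ local maxima. There are $\sigma_0,c,C>0$, depending only on $\mathcal M$, such that the following holds for every $\sigma\le\sigma_0$ and every finite $X\subset\mathcal M$ with $h\le c\sigma^3$. The solution of (1) converges almost surely as $t\to1$. The law of its limit is supported on exactly $J$ points, one within distance $C\sigma$ of each local maximum of $\kappa$.*

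The proof is in Appendix A.5. For independent samples from a regular $\rho$, the density condition holds with high probability once $\sigma\ge C(\log N/N)^{1/(3d)}$. Adding training points then never adds an output.

### 5.3 The law of the Euler sampler

The sampler of Scarvelis et al. (2025) starts from $z_0\sim\mathcal N(0,I)$ and iterates

$$z_{n+1}=z_n+\frac{\widehat K_n-z_n}{S-n},\qquad n=0,\dots,S-1.\tag{3}$$

Here $\widehat K_n$ estimates $K_{n/S}(z_n)$ from $M$ noise samples, and we allow $M=\infty$. We assume that these samples are redrawn at every step. The variant that reuses them along a trajectory is not covered. Let $\Phi_\lambda$ be the time-$\lambda$ flow on $\mathcal M$ of the vector field $\frac14\nabla_{\mathcal M}\kappa$.

**Theorem 5.3 (Curvature flow).** *Let $X$ consist of $N$ independent samples from a regular $\rho$. As $N\to\infty$, suppose that*

$$\sigma\to0,\qquad\sigma^{3d}\ge\frac{\log N}{N},\qquad S\to\infty,\qquad\sigma^4\log S\to\lambda\in[0,\infty).$$

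*Then, for any sequence of values of $M$, the law of $z_S$ given $X$ converges almost surely in $W_1$ to $(\Phi_\lambda)_\#\rho$.*

The proof is in Appendix A.6. If $\kappa$ is not constant, the flow strictly increases its mean. In this regime the sampler is therefore consistent exactly when $\lambda=0$, and taking too many steps makes it worse. The number of steps needed to see the drift is exponential in $\sigma^{-4}$, so good samples at ordinary step counts do not contradict Theorem 5.2.

### 5.4 The log-domain smoothed density

Gabriel et al. (2025) and Farghly et al. (2025) study the density whose score is the smoothed score,

$$q_{\sigma,\tau}\ \propto\ \exp\big(\gamma_\sigma*\log(\gamma_\tau*\hat\rho)\big).$$

It is the equilibrium of Langevin corrector steps at noise level $\tau$.

**Proposition 5.4 (Equilibrium bias).** *Let $X$ consist of $N$ independent samples from a regular $\rho$ with continuous density. Suppose that $\sigma\to0$, $\sigma^4/\tau^2\to\lambda\in(0,\infty)$ and $N\tau^d/\log N\to\infty$. Almost surely, $q_{\sigma,\tau}$ converges weakly to the probability measure proportional to $e^{\lambda\kappa/4}\rho$.*

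The proof is in Appendix A.7.

## 6 Conclusion and future work

In the settings of Section 4, exact Gaussian smoothing run to zero noise cannot achieve a rate faster than $N^{-1/d}$. A faster rate must use a further ingredient, such as stopping, discretization, Monte Carlo noise or a vanishing bandwidth. On a densely sampled manifold, the smoothed flow first reaches the target and then slowly leaves it by climbing the curvature.

We do not know whether the deterministic barrier extends to curved manifolds. It would also be useful to test whether trained networks show the curvature bias of Proposition 5.4, since this would bear directly on convolution as a model of their inductive bias.

## A Proofs

Constants $c,C>0$ may change between lines. They never depend on $N$, $X$ or $\sigma$.

We use three elementary facts. Since $\delta_X$ is 1-Lipschitz,

$$\big|\sqrt{2U}-\delta_X\big|\le\sigma\sqrt D.\tag{4}$$

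Since $\delta_X(y)^2-|y|^2$ is concave, $\nabla^2U\preceq I$, and hence

$$|U(z)-U(z')|\le\tfrac12|z-z'|^2\qquad(z,z'\in Z).\tag{5}$$

If $\phi$ has polynomial growth, then $\gamma_\sigma*\phi$ is entire, and

$$(\gamma_\sigma*\phi)(y+iv)=e^{|v|^2/2\sigma^2}\int\phi(y+u)\,\gamma_\sigma(u)\,e^{i\langle u,v\rangle/\sigma^2}\,du.\tag{6}$$

### A.1 Proof of Proposition 3.1

Since $K_t$ takes values in the convex hull of $X$, we have $|z_t|\le\max(|z_{\rm start}|,\max_i|x_i|)$. Thus $y(s)$ is bounded for large $s$ and satisfies $\dot y=-\nabla U(y)+o(1)$.

Suppose that $U(y(s))$ does not converge. By Sard's theorem, $U$ has a regular value strictly between the lower and upper limits. The corresponding level set is compact, so $|\nabla U|$ is bounded below on it. At late times the trajectory can therefore cross it only downward, a contradiction.

Now let $y^*$ be a limit point with $\nabla U(y^*)\neq0$. For one unit of time after each late approach to $y^*$, the trajectory follows the exact gradient flow from $y^*$ up to $o(1)$. So $U$ drops by a fixed amount each time, which contradicts its convergence. Hence $\delta_Z(z_t)\to0$.

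Finally, $W_1(\rho_{\sigma,t},\rho)\ge\int\delta_Z\,d\rho-\mathbb E\,\delta_Z(z_t)$, and the last term vanishes by dominated convergence. ∎

### A.2 Proof of Theorem 4.1

The set $Z$ lies in the given subspace, and noise orthogonal to the subspace adds a constant to $U$. We may therefore take $D=d$. Write $Q(y,b)=y+[-b,b]^d$. Let $\|f\|_{y,b}$ be the maximum of $|f|$ on the complex polydisc $\max_j|z_j-y_j|\le b$.

#### A.2.1 Zeros of an analytic function

We use two published facts about a nonzero real polynomial $P$ of degree at most $n$ on $Q=[-1,1]^d$.

- For measurable $E\subset Q$, we have $\sup_Q|P|\le(4d|Q|/|E|)^n\sup_E|P|$ (Brudnyi and Ganzburg, 1973).
- The $a$-neighborhood of $\{P=0\}\cap Q$ has volume at most $C_d\sum_{j=1}^d(na)^j$ (Wongkew, 1993).

**Lemma A.1.** *There are $K\ge2$ and $c>0$, depending only on $d$, with the following property. Let $f\not\equiv0$ be holomorphic near the polydisc of radius $Kb$ about $y\in\mathbb R^d$, and real at real points. Suppose that $\|f\|_{y,Kb}\le e^L\|f\|_{y,b}$ with $L\ge1$. Then at least half of $Q(y,b)$ consists of points whose real $cb/L$-ball lies in $Q(y,b)$ and contains no zero of $f$.*

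*Proof.* Normalize so that $y=0$, $b=1$ and $\|f\|_{0,1}=1$. Let $P$ be the Taylor polynomial of total degree $n=\lceil L\rceil$. By Cauchy's estimate, the homogeneous part of $f$ of degree $j$ is at most $e^LK^{-j}$ on the unit polydisc. So $|f-P|\le\omega:=(e/K)^n$ there, and $\|P\|_{0,1}\ge1/2$ for $K\ge2e$.

The unit disc lies in the Bernstein ellipse of $[-1,1]$ with parameter $3$. Applying Bernstein's growth inequality in each variable gives $\sup_Q|P|\ge\frac12\,3^{-nd}$. Let $E=\{u\in Q:|P(u)|\le\omega\}$. The first fact gives $|E|/|Q|\le8d\,3^de/K$, which is at most $1/4$ for large $K$.

Every zero of $f$ in $Q$ lies in $E$. A point of $Q\setminus E$ within distance $a$ of such a zero is within $a$ of $\{P^2=\omega^2\}\cap Q$. Take $a=c/L$ with $c$ small. By the second fact, these points and the points within $a$ of $\partial Q$ together have volume at most $|Q|/4$. ∎

#### A.2.2 Holes in the training set

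**Lemma A.2.** *Suppose that $\delta_X(y)\ge r>0$.*

*(a) If $\sigma\le r/(8\sqrt d)$, then $\delta_Z\ge r/20$ at some point within distance $r$ of $y$.*

*(b) If $\sigma>r/(8\sqrt d)$, then $\delta_Z\ge c\,b\,r^2/\sigma^2$ on at least half of $Q(y',b)$, whenever $b\le\sigma^2/r$ and $|y'-y|_\infty\le\sigma^2/r$.*

*Proof.* Put $\varrho=\delta_X(y)$. Let $I$ be the segment of length $r$ from $y$ toward a nearest training point. Along $I$, the function $\delta_X$ falls from $\varrho$ to $\varrho-r$. We will use

$$(\varrho-r/4)^2-(\varrho-3r/4)^2\ge r\varrho/2.\tag{7}$$

(a) Divide $I$ into 20 equal parts. Suppose that each of the 21 division points is within $r/20$ of a point $z_j\in Z$. Then $|z_j-z_{j+1}|\le3r/20$, so (5) gives $2|U(z_0)-U(z_{20})|\le9r^2/20$. But (4) and (7) give $2|U(z_0)-U(z_{20})|\ge r^2/2$, a contradiction.

(b) Fix a Schwartz function $\varphi\ge0$ with $\varphi(0)=1$ and

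$$\varphi(u)=\int_{|\xi|\le1}\hat\varphi(\xi)e^{i\langle\xi,u\rangle}d\xi.$$

The square of the inverse Fourier transform of a small radial bump has these properties, after normalization. Let $a=c_0r$, and define the probability density

$$\psi(u)=A^{-1}\gamma_\sigma(u)\varphi(u/a).$$

Its normalizer satisfies $A\ge c(r/\sigma)^d$. Reweighting a density by a decreasing function of $|u|$ cannot increase its second moment. So the second moment of $\psi$ is at most $Ca^2$, and we choose $c_0$ to make this at most $r^2/16$.

Put $\tilde U(x)=\frac12\int\delta_X(x+u)^2\psi(u)\,du$. Then $|\sqrt{2\tilde U}-\delta_X|\le r/4$. By (7), some $y^*\in I$ has $|\nabla\tilde U(y^*)|\ge\varrho/4$. Applying (6) to $\nabla\frac12\delta_X^2$ gives

$$A\,\nabla\tilde U(y^*)=\int_{|\xi|\le1}\hat\varphi(\xi)\,e^{-\sigma^2|\xi|^2/2a^2}\,\nabla U\big(y^*+i\sigma^2\xi/a\big)\,d\xi .$$

Hence, with $R=C\sigma^2/r\ge b$, some partial derivative $f$ of $U$ satisfies

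$$\|f\|_{y',R}\ge c\varrho\,(r/\sigma)^d.$$

Since $|\nabla\frac12\delta_X^2|=\delta_X$ almost everywhere, (6) also gives

$$\|f\|_{y',KR}\le(\varrho+CR)\,e^{CR^2/\sigma^2}.$$

The ratio of the two norms is thus at most $e^L$, where $L=C\sigma^2/r^2\ge1$. By Hadamard's three-circles theorem, $\log\|f\|_{y',b}$ is convex in $\log b$. The same bound on the ratio therefore holds at every radius $b\le R$. Since $f$ vanishes on $Z$, Lemma A.1 completes the proof. ∎

#### A.2.3 Covering the cube

Translating, and scaling $X$ and $\sigma$ together, we may take $Q=[-1,1]^d$. Put $r=\frac14N^{-1/d}$. The $r$-balls about the training points have total volume at most $1/2$. So the set

$$E=\{y\in[-\tfrac12,\tfrac12]^d:\delta_X(y)\ge r\}$$

has volume at least $1/2$.

Suppose first that $\sigma\le\sqrt r$. Put $b=2r$ in case (a) of Lemma A.2, and $b=\sigma^2/(2r)$ in case (b). In both cases $b\le1/2$, and the mean of $\delta_Z$ over $Q(y,b)$ is at least $cr$ for every $y\in E$. A maximal disjoint family of these cubes has total volume at least $2^{-d}|E|$. Summing over it proves the bound.

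Suppose next that $\mu=\sigma/\sqrt r>1$. The same volume count, applied to $X/\mu$, gives $y\in[-\mu/2,\mu/2]^d$ with $\delta_X(y)\ge r':=\mu r$. Here $\sigma\ge r'$, $\sigma^2/r'=\mu$ and $r'^2/\sigma^2=r$. Lemma A.2(b), with radius $r'$, $y'=0$ and $b=1$, gives $\delta_Z\ge cr$ on half of $Q$.

The bound on $\operatorname{Err}$ now follows from Proposition 3.1. ∎

### A.3 Proof of Proposition 5.1

Fix a closed tube $\mathcal T$ about $\mathcal M$ whose radius is a small fraction of the reach. The nearest-point projection $\Pi$ and the function $\eta$ are smooth on the tube of twice this radius. Points outside the larger tube contribute $O(e^{-c/\sigma^2})$ to $V$ and its derivatives on $\mathcal T$. Taylor expansion therefore gives, in $C^2(\mathcal T)$,

$$V=\eta+\frac{\sigma^2}{2}\Delta\eta+\frac{\sigma^4}{8}\Delta^2\eta+O(\sigma^6).\tag{8}$$

For $v$ normal at $x$, let $A_v=\langle\mathrm{II},v\rangle$ be the shape operator, and let $P_x$ be the tangent projection. Then

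$$\nabla\eta(x+v)=v,\qquad D\Pi(x+v)=(I-A_v)^{-1}P_x.$$

Consequently

$$\Delta\eta(x+v)=D-\operatorname{tr}(I-A_v)^{-1}=D-d-\langle H,v\rangle-\operatorname{tr}A_v^2+O(|v|^3).\tag{9}$$

On $\mathcal M$, the function $\phi=\Delta\eta$ is constant and has gradient $-H$. The identity

$$\Delta_{\mathcal M}\phi=\operatorname{tr}(P_x\nabla^2\phi)+\langle H,\nabla\phi\rangle$$

shows that the tangential trace of $\nabla^2\phi$ is $|H|^2$. By (9), its normal trace is $-2\kappa$. Thus $\Delta^2\eta=|H|^2-2\kappa$ on $\mathcal M$. Substituting $v=\sigma^2w$ in (8), the coefficient of $\sigma^4$ is

$$\tfrac12|w|^2-\tfrac12\langle H,w\rangle+\tfrac18|H|^2-\tfrac14\kappa=G(x,w).$$

All the functions involved are smooth, so the remainder is $O(\sigma^6)$ in $C^2$.

For $x,x'\in\mathcal M$, the normal component of $x'-x$ at $x$ is at most $C|x'-x|^2$ (Federer, 1959, Theorem 4.18). If $x$ is a nearest point of $\mathcal M$ to any $y\in\mathbb R^D$, it follows that

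$$\Big|\tfrac12|y-x'|^2-\eta(y)-\tfrac12|x-x'|^2\Big|\le C\,\delta_{\mathcal M}(y)\,|x-x'|^2.\tag{10}$$

Hence $0\le\frac12\delta_X^2-\eta\le Ch^2(1+\delta_{\mathcal M})$ everywhere. Convolving with derivatives of $\gamma_\sigma$ gives the bound on $U-V$. ∎

### A.4 Proof of Theorem 4.2

Put $\ell=N^{-1/d}$. By Proposition 3.1, it suffices to bound $\mathbb E\int\delta_Z\,d\rho$ from below. If the bound failed, it would fail along a sequence with $N\to\infty$ lying in one of the three regimes below.

Small balls centered on $\mathcal M$ have $\rho$-mass comparable to their radius to the power $d$. By Fubini's theorem, for small $r$,

$$\inf_{x\in\mathcal M}\mathbb E\int_{B(x,r)}\delta_Z\,d\rho\ge a\,r^d\quad\Longrightarrow\quad\mathbb E\int\delta_Z\,d\rho\ge ca.\tag{11}$$

#### A.4.1 Small bandwidths: $\sigma/\ell$ is bounded

Constants here may depend on the bound for $\sigma/\ell$. For each $x\in\mathcal M$, the event $\ell\le\delta_X(x)\le2\ell$ has probability at least $c$. We claim that on this event, for large $N$, some point of $\mathcal M\cap B(x,\ell)$ has $\delta_Z\ge c\ell$. Since $\delta_Z$ is 1-Lipschitz, (11) then gives the bound $c\ell$.

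Suppose the claim fails along a sequence. Move $x$ to the origin, rotate its tangent plane to a fixed plane $T$, and divide lengths by $\ell$. Along a subsequence, $\sigma/\ell\to a\ge0$. Also, the distance functions converge locally uniformly to $\delta_Y$ for a nonempty closed set $Y\subset T$ with $\delta_Y(0)\ge1$. The potentials then converge locally uniformly to $U_\infty=\frac12\mathbb E\,\delta_Y(\cdot+a\epsilon)^2$.

Every point of the open unit ball of $T$ is a limit of critical points. Inequality (5) passes to the limit on that ball, so $U_\infty$ is constant there.

If $a=0$, this is impossible, because $\delta_Y$ decreases along the segment from $0$ to a nearest point of $Y$. If $a>0$, analyticity makes $U_\infty$ constant on $T$. Gaussian convolution on $T$ is injective on functions of polynomial growth, so $\delta_Y$ is constant on $T$. This contradicts $Y\ne\emptyset$ and $\delta_Y(0)\ge1$.

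#### A.4.2 Intermediate bandwidths: $\sigma/\ell\to\infty$ and $\sigma\le1/\log N$

Fix $x\in\mathcal M$. All estimates below are uniform in $x$. Move $x$ to the origin and divide lengths by $\sigma$, so that the bandwidth becomes $1$. Write points as $w=(u,v)$, with $u$ tangent and $v$ normal at $x$. Set

$$\theta=\ell/\sigma,\qquad R^2=4(2D+6)\log(1/\theta),\qquad\beta=\sigma+\sqrt\theta .$$

Since $R^2\le C\log N$, we have $\sigma R^2\le C$ and $\beta R\to0$. In the ball of radius $3R$, the rescaled manifold is a graph $v=\varphi(u)$ with $|\varphi(u)|\le C\sigma|u|^2$.

**The valley floor.** Call a finite subset of the manifold *dense* if it comes within $\sqrt\theta$ of every point of the manifold in the ball of radius $2R$. A set of $N-1$ independent samples is dense with probability at least

$$1-C(R/\sqrt\theta)^d\exp(-c\theta^{-d/2})\to1.$$

For a dense set $Y$, we have $\delta_Y(w)\le|w|+1$ everywhere, and

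$$|v|-C\sigma|w|^2\le\delta_Y(w)\le|v|+C\sigma|u|^2+\sqrt\theta\qquad(|w|\le R).\tag{12}$$

By (6), its potential satisfies

$$U_Y(u,v)=\tfrac12\Big(\sum_jv_j^2+D-d\Big)+O(\beta)$$

on bounded subsets of $\mathbb C^D$. Cauchy's estimates give the same error bound for derivatives.

Let $K$ be the constant of Lemma A.1. For $u$ in the polydisc of radius $K+1$, the contraction principle gives a unique solution $v_Y(u)$ of $\nabla_vU_Y=0$ with $|v|\le1$. It is holomorphic and of size $O(\beta)$. Define

$$f_Y(u)=U_Y(u,v_Y(u)),\qquad\Gamma(Y)=f_Y(0)-f_Y(e_1).$$

Then $\|\partial_1f_Y\|_{0,K}\le1$ for large $N$. For real $u$, strict convexity in $v$ gives $f_Y(u)=\min_{|v|\le1}U_Y(u,v)$.

**Inserting a point.** Let $Y$ consist of $N-1$ independent samples. Draw $a_0$ and $a_1$ independently from $\rho$, conditioned on the balls of radius $\sqrt\theta$ about $0$ and $(e_1,\varphi(e_1))$ respectively. Put $X_j=Y\cup\{a_j\}$.

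If the conditioning ball has mass $q$, then $Nq\asymp\theta^{-d/2}\to\infty$. The likelihood ratio of the unordered set $X_j$ with respect to $X$ is the number of points in the ball divided by $Nq$. Their total variation distance is therefore at most $(Nq)^{-1/2}\to0$.

With probability tending to one, $Y$ is dense and $\delta_Y(a_j)\ge\theta^2$ for both $j$. We work on this event. Put

$$g=\tfrac12(\delta_Y^2-\delta_{X_0}^2)\ge0,\qquad B=\gamma_1*g=U_Y-U_{X_0}.$$

The minimizing property of the floor gives

$$\Gamma(Y)-\Gamma(X_0)\ge B(w_0)-B(w_1),\qquad w_0=(0,v_Y(0)),\quad w_1=(e_1,v_{X_0}(e_1)).$$

On the ball of radius $\theta^2/4$ about $a_0$ we have $g\ge\theta^4/4$. Hence $B(w_0)\ge c\theta^{2D+4}$.

To bound $B(w_1)$, write $a_0=(u^*,v^*)$, where $u^*=o(1)$ and $|v^*|\le C\sigma$. If $g(w)>0$ and $|w|\le R$, then $|w-a_0|<\delta_Y(w)$. By (12),

$$|u-u^*|^2\le\delta_Y(w)^2-|v-v^*|^2\le CR(\sigma|u|^2+\beta).$$

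Since $\beta R\to0$, this forces $u=o(1)$. For these $w$, therefore,

$$|w-w_1|^2-|w-w_0|^2=1+o(1).$$

The region $|w|>R$ contributes at most $Ce^{-R^2/4}=C\theta^{2D+6}$ to $B(w_1)$. So

$$B(w_1)\le(e^{-1/2}+o(1))B(w_0)+C\theta^{2D+6},$$

and $\Gamma(Y)-\Gamma(X_0)\ge\theta^{2D+5}$ for large $N$. Exchanging the roles of $0$ and $e_1$ gives $\Gamma(X_1)-\Gamma(Y)\ge\theta^{2D+5}$.

At least one of $X_0,X_1$ thus satisfies $|\Gamma|\ge\theta^{2D+5}$. By the total variation bound, the actual training set $X$ is dense and satisfies this inequality with probability at least $1/2-o(1)$.

**Separating the critical points.** On that event, $\|\partial_1f_X\|_{0,1}\ge\theta^{2D+5}$. Lemma A.1 applies with $L=(2D+5)\log(1/\theta)$. Any critical point of $U_X$ with $u\in[-1,1]^d$ and $|v|\le1$ satisfies $\partial_1f_X(u)=0$. So for half of the $u\in[-1,1]^d$, the point $(u,\varphi(u))$ is at distance at least $c/L$ from $Z$.

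Undoing the scaling and applying (11) gives

$$\mathbb E\int\delta_Z\,d\rho\ge\frac{c\sigma}{\log(1/\theta)}\ge c\max\Big\{\ell,\frac{\sigma}{\log N}\Big\}.$$

#### A.4.3 Large bandwidths: $\sigma>1/\log N$

With probability tending to one, $h\le(\log N)^{-3}\le\sigma^3$. We work on this event and fix a small constant $\sigma_0$.

Suppose that $\sigma\le\sigma_0$. By (8), (9) and Proposition 5.1, we have $\nabla U=-\frac12\sigma^2H+O(\sigma^4)$ on $\mathcal M$, and $\|\nabla^2U\|\le C$ on $\mathcal T$. The vector $H$ does not vanish identically. Indeed, at a point maximizing $|x|$ on $\mathcal M$, we have $d+\langle H,x\rangle\le0$. So $\delta_Z\ge c\sigma^2$ on a fixed open subset of $\mathcal M$.

Suppose that $\sigma\ge\sigma_0$. Choose a unit vector $\nu$ such that $\langle\nu,\cdot\rangle$ has range $[a,b]$ on $\mathcal M$, with $a<b$. If a point is sufficiently far away and sufficiently close in direction to $-\nu$, its nearest training point satisfies $\langle\nu,\cdot\rangle\le(a+b)/2$. For $z$ in the convex hull of $\mathcal M$, the point $z+\sigma\epsilon$ has these properties with probability at least $c$.

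Every $z\in Z$ equals $\mathbb E\,m_0(z+\sigma\epsilon)$, and therefore satisfies $\langle\nu,z\rangle\le b-c(b-a)/2$. So $\delta_Z\ge c$ on a fixed open subset of $\mathcal M$.

In both cases the expected integral is at least $c\min(\sigma,1)^2$, which suffices in this regime. ∎

### A.5 Proof of Theorem 5.2

**Critical points far from the data.** Pisier's inequality (1986, Theorem 2.2) implies that

$$\mathbb E|F(\epsilon)-\mathbb EF(\epsilon)|\le\frac\pi2\,\mathbb E\|DF(\epsilon)\|_{\rm F}$$

for smooth Lipschitz maps $F$. Apply this to $F(\epsilon)=m_\tau(z+\sigma\epsilon)$. Its Jacobian is positive semidefinite, so the Frobenius norm is at most the trace. Letting $\tau\to0$ gives, for $z\in Z$,

$$\delta_X(z)\le\mathbb E|m_0(z+\sigma\epsilon)-z|\le\frac{\pi\sigma}{2}\big(D-\Delta U(z)\big).$$

Thus $-\Delta U\ge1$ on the compact set $Z_{\rm far}=\{z\in Z:\delta_X(z)\ge2\sigma(D+1)\}$.

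**Critical points near the data.** Every other critical point lies in $\mathcal T$. Writing it as $x+v$, we have $0=\nabla U=v+O(\sigma^2)$. So $v=\sigma^2w$ with $|w|\le C_0$, and we may take $C_0>\max|H|$.

On this disc bundle, Proposition 5.1 shows that $\sigma^{-4}U(x+\sigma^2w)$, minus a constant, differs from $G$ by $O(\sigma^2+h^2/\sigma^6)$ in $C^2$. In $C^1$, the difference is $O(\sigma^2+h^2/\sigma^5)=O(\sigma)$.

The function $G$ is Morse. Its critical points are $(x,H(x)/2)$ with $x$ critical for $\kappa$, and its minima correspond to the maxima of $\kappa$. For small $\sigma_0$ and $c$, the critical points of $U$ in the bundle are therefore nondegenerate and correspond one to one to those of $G$. They have the same indices and are displaced by $O(\sigma)$. In particular, exactly $J$ of them are minima.

The limit set of a trajectory is connected and lies in $Z$. So each trajectory either converges to one of these isolated points or approaches $Z_{\rm far}$.

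**Only minima are reached.** The flow is a diffeomorphism over finite time intervals, so $y(s)$ has a positive density at every finite time after the start. It suffices to show that, at each large integer time, the states that remain forever near $Z_{\rm far}$, or near an unstable isolated point, form a null set.

In a bounded neighborhood of $Z_{\rm far}$, the drift (2) has divergence at least $1/2$ at late times. By Liouville's formula, the volume of the states that remain there grows exponentially. That volume must be zero.

Let $z$ be an isolated critical point that is not a minimum, and put $A=-\nabla^2U(z)$. This matrix is invertible and has a positive eigenvalue. If two trajectories remain in a small closed ball about $z$ at late times, their difference satisfies $\dot\zeta=(A+B(s))\zeta$ with $\|B(s)\|$ as small as we wish. Hence

$$\frac{d}{ds}\langle\zeta,A\zeta\rangle\ge|A\zeta|^2\ge\|A^{-1}\|^{-1}\,|\langle\zeta,A\zeta\rangle|.$$

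Boundedness forces $\langle\zeta,A\zeta\rangle\le0$. The trapped states thus meet each line parallel to an unstable eigenvector at most once, and they form a null set by Fubini's theorem.

Finally, a small ball about each nondegenerate minimum is forward invariant at late times and contains no other point of $Z$. Each minimum is therefore reached with positive probability. ∎

### A.6 Proof of Theorem 5.3

By Chernoff's bound on a net and the Borel–Cantelli lemma, almost surely for large $N$,

$$\hat\rho(B(x,r))\ge cr^d\qquad\text{for all }x\in\mathcal M\text{ and }C(\log N/N)^{1/d}\le r\le1.\tag{13}$$

Also $\hat\rho\to\rho$ weakly. We fix a sample sequence with these properties.

**The drift at small noise.** Restrict the integral defining $\eta_\tau$ to a ball of radius $\max(\tau,C\sigma^3)$ about a nearest point of $\mathcal M$. By (10) and (13), for small $\tau$,

$$0\le\eta_\tau-\eta\le C\omega\,(1+\delta_{\mathcal M}),\qquad\omega=\sigma^6+\tau^2\log(1/\tau).\tag{14}$$

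Near $\mathcal M$, the Hessian of $\eta_\tau-\eta$ is bounded above by a constant. A step of length $\sqrt\omega$ against its gradient, combined with (14), shows that this gradient is $O(\sqrt\omega)$. Thus, on the doubled tube,

$$|m_\tau-\Pi|\le C\sqrt\omega.\tag{15}$$

After convolution at bandwidth $\sigma(1+\tau)$, the gradient of $\eta_\tau-\eta$ on $\mathcal T$ is $O(\omega/\sigma)$ by (14). It is also $O(\sqrt\omega+e^{-c/\sigma^2})$ by (15). Use the first bound when $\tau^2\log(1/\tau)\le\sigma^6$, and the second otherwise. Together with (8), this shows that on $\mathcal T$ the drift (2) equals

$$-\nabla V(y)+O(\sigma^5+\sqrt\tau).\tag{16}$$

**Motion along the valley.** Suppose that $\dot y=-\nabla V(y)+O(\sigma^5+F(s))$ while $y\in\mathcal T$, where $F\ge0$. Suppose also that $\int F\le\alpha$ and $\delta_{\mathcal M}(y(0))\le\alpha$, with $\alpha$ small. We claim that

$$\big|y(s)-\Phi_{\sigma^4s}(\Pi(y(0)))\big|\le C_\lambda(\alpha+\sigma)\qquad\text{for }s\le(\lambda+1)\sigma^{-4}.\tag{17}$$

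Put $\iota(x)=x+\frac12\sigma^2H(x)$. Equations (8) and (9) give $\nabla V(\iota(x))=O(\sigma^4)$. Differentiating $V\circ\iota$ and using Proposition 5.1 then gives

$$P_x\nabla V(\iota(x))=-\tfrac14\sigma^4\nabla_{\mathcal M}\kappa(x)+O(\sigma^6).$$

Write $x=\Pi(y)$ and $\zeta=y-\iota(x)$, which is normal at $x$. By (8),

$$\nabla V(y)=\nabla V(\iota(x))+\zeta+O(\sigma^2|\zeta|).$$

Since $D\Pi(y)\zeta=0$ and $D\Pi(y)=P_x+O(|\zeta|+\sigma^2)$, we obtain

$$\dot x=\tfrac14\sigma^4\nabla_{\mathcal M}\kappa(x)+O(\sigma^5+\sigma^2|\zeta|+F),\qquad\dot\zeta=-\zeta+O(\sigma^4+\sigma^2|\zeta|+F).$$

The second equation gives $\sup|\zeta|\le C(\alpha+\sigma^2)$, so the path stays in $\mathcal T$. It also gives $\int_0^s|\zeta|\le C(\alpha+\sigma^2+\sigma^4s)$. Grönwall's inequality for the first equation now proves (17).

**The Euler scheme.** For $n\ge1$, put $y_n=Sz_n/n$ and $\tau_n=(S-n)/n$. Then (3) becomes

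$$y_{n+1}=y_n+a_n(\widehat K_n-y_n),\qquad a_n=\frac{S}{(n+1)(S-n)}\le1.$$

Fix a small $\alpha$, and take $t_0\in(1/2,1)$ close to $1$. Put

$$n_0=\lceil t_0S\rceil,\qquad n_1=\max(n_0,S-\lceil\sigma^{-12}\rceil).$$

For $n\ge n_0$ we have $a_n\le2/(S-n)$, and $\sum_{n\ge n_0}a_n\sqrt{\tau_n}\le C\sqrt{1-t_0}$. We choose $t_0$ so that the last bound is at most $\alpha^2$.

*Steps before $n_0$.* On $[0,t_0]$, the unsmoothed velocity fields of $\hat\rho$ are uniformly Lipschitz in space and converge locally uniformly to those of $\rho$. Smoothing changes them by $O(\sigma)$ in mean, for every $M$. Euler's method therefore converges to the probability flow of $\rho$. So $y_{n_0}$ converges in law to $\gamma_{\tau_*}*\rho$, where $\tau_*=(1-t_0)/t_0$. For $t_0$ close enough to $1$, we can couple $y_{n_0}$ to a sample of $\rho$ within distance $\alpha$, with probability at least $1-\alpha$ for large $N$.

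*Steps from $n_0$ to $n_1$.* Here $a_n\le2\sigma^{12}$ and $\sum a_n^2\le C\sigma^{12}$. The errors $\widehat K_n-K_{n/S}(z_n)$ are bounded martingale differences. By Doob's inequality, all their $a_n$-weighted partial sums are at most $\sigma^5$, with probability $1-O(\sigma^2)$.

Subtract these sums from $y_n$ and interpolate linearly, with time increments $a_n$. The resulting path is within $O(\sigma^5)$ of the current iterate. By (16), it satisfies the hypothesis of (17), with $F=\sqrt{\tau_n}$ on the $n$-th interval. Its duration is $\log S+O(\log(1/\sigma))$, with a constant depending on $t_0$. Hence $y_{n_1}$ is within $C_\lambda\alpha+o(1)$ of $\Phi_\lambda(\Pi(y_{n_0}))$.

*Steps after $n_1$.* Put $r_n=|\widehat K_n-\Pi(y_n)|$. While $y_n\in\mathcal T$, (15) shows that the conditional mean of $r_n$ is at most $C(\sigma+\sqrt{\tau_n})$. Up to the first exit from $\mathcal T$, therefore,

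$$\mathbb E\sum a_nr_n\le C\big(\sigma\log(1/\sigma)+\alpha^2\big).$$

By Markov's inequality, this sum is at most $\alpha$ with probability $1-C\alpha-o(1)$.

The point $y_n+a_n(\Pi(y_n)-y_n)$ has the same projection as $y_n$ and is no farther from $\mathcal M$. The next iterate is within $a_nr_n$ of it. On the event above, the iterates thus stay in $\mathcal T$, and their projection moves by $O(\alpha)$. Their distance to $\mathcal M$ grows by at most $\alpha$.

It follows that $z_S=y_S$ can be coupled to a sample of $(\Phi_\lambda)_\#\rho$ within distance $C_\lambda\alpha+o(1)$, with probability $1-C\alpha-o(1)$. Both laws are supported in the convex hull of $\mathcal M$. Letting $N\to\infty$ and then $\alpha\to0$ proves convergence in $W_1$. ∎

### A.7 Proof of Proposition 5.4

We have $q_{\sigma,\tau}\propto\exp(-\tau^{-2}\gamma_\sigma*\eta_\tau)$. For $y=x+v$ in the doubled tube, the weights

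$$\exp\Big(\tau^{-2}\big(\eta(y)-\tfrac12|y-x_i|^2\big)\Big)$$

lie in $[0,1]$. By (10) and Laplace's method, their expectation is

$$(2\pi\tau^2)^{d/2}\,p(x)\det(I-A_v)^{-1/2}(1+o(1)),$$

uniformly in $y$. The weights are $C\tau^{-2}$-Lipschitz in $y$, and $N\tau^d/\log N\to\infty$. Chernoff's bound on a net of polynomial size therefore gives the same uniform asymptotics for their empirical mean, almost surely. Thus

$$\tau^{-2}(\eta_\tau-\eta)(x+v)=-\tfrac d2\log(2\pi\tau^2)-\log p(x)+O(|v|)+o(1).$$

As in (14), the left side lies between $0$ and $C\log(1/\tau)(1+\delta_{\mathcal M})$ on all of $\mathbb R^D$. Since $p$ is continuous, the expansion remains valid on $\mathcal T$ after convolution with $\gamma_\sigma$.

Use the coordinates $y=x+\sigma^2w$, whose volume element is $\sigma^{2(D-d)}\det(I-A_{\sigma^2w})\,dx\,dw$. By Proposition 5.1, after removing factors independent of $(x,w)$, the density converges pointwise to $p(x)e^{-\lambda G(x,w)}$.

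On $\mathcal T$, equations (8) and (9) give

$$V-\tfrac12(D-d)\sigma^2\ge\sigma^4\big(\tfrac14|w|^2-C\big),$$

which provides an integrable majorant. Outside $\mathcal T$, the left side is at least $\frac14\delta_{\mathcal M}^2$ for small $\sigma$. The mass there is at most $\tau^{-C}e^{-c/\tau^2}$, which vanishes. Integrating over $w$ leaves a constant multiple of $p(x)e^{\lambda\kappa(x)/4}$. ∎
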